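# Distributed State Estimation with Chosen Update Times: Silence against Smart Spoofers and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of observers tracks a linear time-invariant (LTI) plant with real simple eigenvalues. Each observer has at most $f$ smart spoofers as neighbors, and each spoofer forges up to $\alpha$ packets per step. The observers choose when to transmit, but must do so at least once in every $\bar k$ steps. We ask what they gain by letting this choice depend on the state, when links have unit delay, arrivals are observable, and packets can be overwritten but not deleted.

For a noise-free plant and $\bar k\ge2$, strong $((\alpha+1)f+1)$-robustness guarantees convergence, and no smaller value does. State-independent timing needs $(2\alpha+1)f+1$. Between these values, deterministic observers that know the topology can guarantee *uniform* convergence only if the product of the moduli of the unstable eigenvalues is below a critical number. For $\bar k=2$ this number is exactly the golden ratio. In general it is the $\bar k$-bonacci constant or $2$, except for at most $\lceil f/(\bar k-1)\rceil$ robustness values, where we only place it between the two. The scheme attaining these limits tolerates bounded noise. Without noise, private coins remove the limit, giving uniform convergence in probability.

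## 1 Introduction

Observers that share a general-purpose network cannot always verify who sent a packet. Resilient estimators usually compensate by requiring enough neighbors for genuine packets to outvote false ones. This is expensive when one attacker can speak under many names.

Mitra and Sundaram [2] showed that strong $(3f+1)$-robustness suffices against $f$-local Byzantine nodes. Safi [1] introduced *smart spoofers*, which can also use $\alpha$ identities per step. If every node transmits at least once in $\bar k$ steps, strong $(3\alpha\bar kf+1)$-robustness suffices against them [1, Theorem 3]. If nodes pick their update times at random, $3(\alpha+1)f+1$ suffices [1, Theorem 4]. Other defenses need additional resources, such as physical fingerprints [3] or trusted and diverse nodes [4].

The randomized rule of [1] raises a question. **If the observers may choose their update times, what is the best use of that freedom, and how unstable a plant can they then track?** A spoofer can add or replace a packet, but it cannot make one disappear. Thus the idle steps, which are a vulnerability in [1], also form an authenticated channel. The deadline $\bar k$ limits the rate of that channel.

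Several ingredients come from earlier work. Unforgeable silence underlies integrity codes [5] and authenticated radio broadcast [6]. Inference from $f+1$ silent processes is studied in [7], and broadcast under address spoofing in [8]. The connection between uniform estimation and zero-error capacity, including the volume argument used below, is from [9, 10]; see [11, 12] for channels with memory and timing channels. To our knowledge, none of these works determines the trade-off between connectivity and instability under rate-limited impersonation.

Under the assumptions of Section 2, our contributions are:

- The critical instability for deterministic uniform convergence on known, strongly $r$-robust graphs. It is exact for every $r$ when $\bar k\le2$, and outside an explicit exceptional set otherwise (Theorem 1).
- The least robustness, $(\alpha+1)f+1$, that guarantees noise-free convergence when $\bar k\ge2$. The topology need not be known (Theorem 2).
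- A randomized rule that, in the same setting, converges uniformly in probability for every plant (Theorem 3).
- An extension of the last two schemes to adversarial extra delays of at most $\bar k/2-1$ steps (Corollary 1).

The gain over [1] relies on the nodes choosing their transmission times. We claim nothing for externally imposed schedules.

Section 2 fixes the model, and Section 3 describes the basic operations of the observers. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N$ nodes, and let $\mathcal N_i$ be the set of in-neighbors of $i$. All vector norms are maximum norms.

**Definition 1** (Strong robustness [2]). $\mathcal G$ is *strongly $r$-robust w.r.t.* $\mathcal S$ if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node $i$ with $|\mathcal N_i\setminus\mathcal C|\ge r$.

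The *$q$-bonacci constant* $\varphi_q$ is the positive solution of $\sum_{a=1}^{q}\varphi^{-a}=1$. Thus $\varphi_1=1$, $\varphi_2=(1+\sqrt5)/2$ and $\varphi_\infty=2$.

### 2.2 System Dynamics and Distributed Observers

The plant and the measurements are
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+\eta_i[k],$$
where $x[k]\in\mathbb R^n$, $\|x[0]\|\le R$ and $\|w[k]\|,\|\eta_i[k]\|\le\nu$. The bounds $R>0$ and $\nu\ge0$ are known. The plant in [1] has $\nu=0$.

**Assumption 1.** As in [1], $A$ has real simple eigenvalues.

We therefore take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and write $x^j$ for the $j$-th coordinate. Put
$$J=\{j:|\lambda_j|\ge1\},\qquad M(A)=\prod_{j\in J}|\lambda_j|,$$
and assume $J\neq\emptyset$. For $j\in J$, the *source nodes* $\mathcal S_j$ are those whose $C_i$ has a nonzero $j$-th column. The other nodes are *followers* for $j$. A network is *strongly $r$-robust* if Definition 1 holds for every $\mathcal S_j$ with $j\in J$.

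### 2.3 Adversarial Model

Let $f,\alpha\ge1$ be integers.

**Definition 2** (Smart spoofer, after [1]). A smart spoofer knows the system, the protocol, $x[0]$, all coins tossed so far, and all packets sent up to and including the current step. It obeys no protocol or deadline. At each step it may send each out-neighbor $i$ up to $\alpha$ packets, with any contents and any identities from $\mathcal N_i$, its own included. These *forged* packets override genuine ones. It cannot delete packets.

The other nodes are *regular*. Spoofers may collude, and each regular node has at most $f$ of them as in-neighbors. It therefore receives at most
$$b=\alpha f$$
forged packets per step.

**Remark 1.** Here a spoofer may use different identities for different receivers. Our lower bounds attack a single receiver, so they also hold if $\alpha$ bounds its total number of identities. They do use its freedom to send nothing under its own name. This may expose the spoofer, but it does not reveal which packets are forged.

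### 2.4 Problem Statement

**Assumption 2.** There is a global clock. In each step a node reads, computes and then sends. A packet sent at step $k$ is read at step $k+1$ and may contain arbitrary data. For each identity in $\mathcal N_i$, node $i$ sees the last packet that arrived in that step, or sees that none arrived. In the latter case the identity is *silent*.

**Assumption 3.** A regular node decides at each step, on each outgoing link, whether to send. It must send on each link at least once in every $\bar k$ consecutive steps.

**Definition 3.** Let $\nu=0$. A scheme achieves *resilient omniscience* if $\|\hat x_i[k]-x[k]\|\to0$ for every regular node, initial state and attack. It achieves *uniform resilient omniscience* if the supremum $\varepsilon_k$ of this error, over regular nodes, attacks and $\|x[0]\|\le R$, tends to $0$.

We ask for which $r$ and $A$ these goals can be met on every strongly $r$-robust network. Throughout, put
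$$e=r-f-b-1.$$
Among any $r$ neighbors of a regular node, at least $e+1$ are regular and not impersonated in a given step. When $0\le e<b$, the genuine packets need not form a majority.

## 3 Resilient Distributed Observers

### 3.1 State Estimation by Source Nodes

As in [1, 2], node $i$ runs a Luenberger observer, started at zero, for the stable coordinates and those for which it is a source. This subsystem is detectable, and $y_i$ involves no other coordinate. Hence there are $c_0\ge1$ and $\rho_0\in(0,1)$ such that these estimates satisfy
$$|\hat x_i^j[k]-x^j[k]|\le c_0(\rho^kR+\nu)\qquad\text{for all }\rho\in[\rho_0,1).\tag{1}$$

If $\nu=0$, a node in $\mathcal S_j$ can also compute $x^j[0]$ exactly from $y_i[0],\dots,y_i[n-1]$ by inverting a Vandermonde matrix.

### 3.2 Signaling to Follower Nodes

Fix $j\in J$ in a strongly $r$-robust network. Following [2], let layer $0$ be $\mathcal S_j$, and let layer $m$ consist of the remaining nodes with at least $r$ in-neighbors in earlier layers. By Definition 1, the layers $0,\dots,N-1$ cover $\mathcal V$. Give each follower $i$ a set $\mathcal P_i^j$ of exactly $r$ *parents* in earlier layers.

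Suppose each regular parent holds a bit for $i$. We use two rules.

- **Rule I.** A parent sends a packet if and only if its bit is $1$.
- **Rule II** (available when $\bar ke\ge r$). Split the parents into groups $0,\dots,\bar k-1$, each of size at most $e$. At step $k$, a parent sends if and only if its bit is $1$ or it belongs to group $k\bmod\bar k$.

Node $i$ ignores the contents. It decodes $1$ if at least $r-f$ parent identities are not silent, and $0$ otherwise.

**Lemma 1.** Let $e\ge0$. Under either rule, if all regular parents hold the same bit, then $i$ decodes that bit.

*Proof.* If the bit is $1$, at least $r-f$ parents send, and the spoofers cannot silence them. If it is $0$, at most $e$ regular parents send. Then at most $e+b=r-f-1$ parent identities are not silent. ∎

## 4 Main Results

### 4.1 What Smart Spoofers Can Conceal

The *star network* has $r$ sources with $C_i=I$ and one follower with $C_i=0$. Its only edges go from the sources to the follower. It is strongly $r$-robust.

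Let $\min(f,r)$ of the sources be spoofers that never use their own identities, and let $H$ be the set of the other sources. Since sources receive nothing, the behavior of $H$ does not depend on the attack. In this subsection $\nu=0$.

**Lemma 2.** Let $e<b$. Suppose that, at some step of two executions, the sets of regular senders are $X,X'\subseteq H$, with $|X\setminus X'|\le b$ and $|X'\setminus X|\le b$. Then the spoofers can make the follower's reading of that step the same in both executions.

*Proof.* We have $|X\cup X'|\le|H|\le2b$. So $X\cap X'$ can be partitioned into $Z$ and $Z'$ with
$$|X'\setminus X|+|Z|\le b,\qquad |X\setminus X'|+|Z'|\le b.$$
In the first execution, the spoofers deliver the packets of the second on $(X'\setminus X)\cup Z$. In the second, they deliver the packets of the first on $(X\setminus X')\cup Z'$. The readings now agree on $X\cup X'$, and all other identities are silent. ∎

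**Proposition 1.** Consider a possibly randomized scheme on the star network. Suppose that either

1. $r\le(\alpha+1)f$, or
2. $r\le(2\alpha+1)f$ and, for fixed coins, the transmission times do not depend on $x[0]$.

Then, for some initial state and attack, the follower's error fails to converge to zero with probability at least $1/2$.

*Proof.* Run the scheme with the same coins from two initial states that differ in a coordinate $j\in J$. In case 1 we have $|H|\le b$, and in case 2 we have $X=X'$. Thus Lemma 2 applies at every step. The spoofers know the coins tossed so far, so they can compute the packets of the other execution. The follower then produces the same estimates in both executions. Since $|\lambda_j|\ge1$, its error converges to zero in at most one of them. ∎

Case 2 covers the randomized rule of [1]. It also covers every scheme when $\bar k=1$.

To describe state-dependent timing, define $\Lambda^-\le\Lambda^+$ as follows.

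| Range | $\Lambda^-$ | $\Lambda^+$ |
|---|---|---|
| $e<0$ | $1$ | $1$ |
| $0\le e<b$ and $\bar ke<r-f$ | $\varphi_{\bar k}$ | $\varphi_{\bar k}$ |
| $0\le e<b$ and $r-f\le\bar ke<r$ (exceptional) | $\varphi_{\bar k}$ | $2$ |
| $0\le e<b$ and $\bar ke\ge r$ | $2$ | $2$ |
| $e\ge b$ | $\infty$ | $\infty$ |

The exceptional row requires $b+1\le(\bar k-1)e\le b+f$. It never occurs if $\bar k\le2$ or $e=0$. Otherwise it contains at most $\lceil f/(\bar k-1)\rceil$ values of $r$.

For $1\le q\le\infty$, let $W_s^q$ be the set of binary words of length $s$ that are concatenations of blocks $0^{a-1}1$ with $1\le a\le q$. Its size $F_s$ satisfies $F_0=1$ and $F_s=\sum_{a=1}^{\min(q,s)}F_{s-a}$. In particular, $F_s=2^{s-1}$ for $1\le s\le q$. Induction gives
$$\varphi_q^{\,s-1}\le F_s\le\varphi_q^{\,s}.\tag{2}$$

**Lemma 3.** If $e<b$, every deterministic scheme on the star network satisfies
$$\varepsilon_k\ge\frac R2\left(\frac{M(A)}{\Lambda^+}\right)^{k/|J|}.$$

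*Proof.* Consider the initial states with $\|x[0]\|\le R$ whose stable coordinates vanish. We partition them into at most $2(\Lambda^+)^k$ classes, such that Lemma 2 applies to any two states of one class at each of the steps $0,\dots,k-1$.

If $e<0$, then $|H|\le b$ and one class suffices.

Otherwise $|H|=e+b+1$. Assign to each initial state a binary *profile* of length $k$. Its entry for a step is $0$ if at most $e$ nodes of $H$ send in that step, and $1$ otherwise. Compare two states with the same profile.

- At an entry $0$, both sender sets have size at most $e<b$.
- At an entry $1$, both have complements in $H$ of size at most $b$.

In either case, both set differences have size at most $b$. So we may take the classes to be the sets of states with a given profile.

There are at most $2^k$ profiles. If $\bar ke<r-f$, no profile contains $\bar k$ consecutive zeros, because all $r-f$ nodes of $H$ must send during those steps. Appending a $1$ then gives a word of $W_{k+1}^{\bar k}$. By (2), there are at most $2\varphi_{\bar k}^k$ profiles in this case.

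For any two states in one class, there are attacks under which the follower has the same estimate at step $k$. Their images under $A^k$ are therefore within $2\varepsilon_k$ of each other. So the image of each class lies in a cube of side $2\varepsilon_k$ in $\mathbb R^J$. Comparing volumes,
$$(2R)^{|J|}M(A)^k\le2(\Lambda^+)^k(2\varepsilon_k)^{|J|},$$
which implies the claim. ∎

### 4.2 Gray Cycles of Transmission Patterns

Lemma 1 requires the parents to agree, but different sources have different estimates. We arrange that they disagree in at most one bit, and that either value of that bit is acceptable. Gray codes play a similar role in metastability-containing circuits [13]. The ordering below is a version of the known Gray code for Fibonacci strings [14].

**Lemma 4.** Let $2\le q\le\infty$ and $s\ge3$. There are an integer $K\ge\varphi_q^s/4$ and a map $g:\mathbb Z\to W_s^q$ such that:

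1. $g(\mu)=g(\mu')$ if and only if $\mu\equiv\mu'\pmod K$;
2. $g(\mu)$ and $g(\mu+1)$ differ in exactly one position.

*Proof.* Let the list $\Gamma_0$ contain only the empty word. For $a=1,\dots,\min(q,s)$, reverse the list $\Gamma_{s-a}$ and prefix its words with $0^{a-1}1$. Concatenate these lists in order to obtain $\Gamma_s$. It contains each word of $W_s^q$ once.

For $t\ge1$, the first word of $\Gamma_t$ is $1$ followed by the last word of $\Gamma_{t-1}$. Hence the two words at the junction of parts $a$ and $a+1$ of $\Gamma_s$ are
$$0^{a-1}11\omega\quad\text{and}\quad0^{a-1}01\omega,$$
where $\omega$ is the last word of $\Gamma_{s-a-1}$. By induction, consecutive words of $\Gamma_s$ differ in one position.

Now list $\Gamma_{s-2}$ with prefix $11$, followed by its reversal with prefix $01$. This is a cycle in $W_s^q$ of length $K=2F_{s-2}\ge2\varphi_q^{s-3}\ge\varphi_q^s/4$. Let $g$ traverse it periodically. ∎

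### 4.3 The Critical Instability

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $M(A)<\Lambda^-$, then every strongly $r$-robust network admits a deterministic scheme, designed with knowledge of the graph, such that
$$\|\hat x_i[k]-x[k]\|\le c\,(\rho^kR+\nu)\tag{3}$$
for all $k$, all regular nodes and all attacks. The constants $c$ and $\rho<1$ do not depend on $R$ or $\nu$. In particular, for $\nu=0$ the scheme achieves uniform resilient omniscience.

(b) If $M(A)\ge\Lambda^+$, no deterministic scheme achieves uniform resilient omniscience on the star network. If $M(A)>\Lambda^+$, its worst-case error grows exponentially even for $\nu=0$.

*Proof.* Part (b) follows from Lemma 3. For part (a), inequality (1) covers the locally estimated coordinates, so only followers need attention.

Suppose first that $e\ge b$. All nodes send their estimates at every step. Follower $i$ sets $\hat x_i^j[k+1]$ to $\lambda_j$ times a median of the estimates of $x^j[k]$ read from $\mathcal P_i^j$. At least $b+1$ of these are genuine and at most $b$ are forged. So the median lies in the range of the genuine values. The new error is at most $|\lambda_j|$ times the largest error of a regular parent, plus $\nu$. Induction over the layers gives (3).

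Now suppose $e<b$, and write $\Lambda=\Lambda^-$. Since $1\le M(A)<\Lambda$, we have $e\ge0$ and $\bar k\ge2$. If $\bar ke\ge r$, use Rule II and $q=\infty$. Otherwise use Rule I and $q=\bar k$. In both cases $\Lambda=\varphi_q$.

*Parameters.* Choose $\theta_j>0$ for $j\in J$, and $\rho\in[\rho_0,1)$, such that $\sum_j\theta_j<1$ and $|\lambda_j|/\rho<\Lambda^{\theta_j}$. Choose an integer $T$ so large that the lengths $s_j=\lceil\theta_jT\rceil$ satisfy $s_j\ge3$ and $\sum_js_j\le T$, and that
$$(T+6)(|\lambda_j|/\rho)^T<\Lambda^{\theta_jT}/4\qquad(j\in J).\tag{4}$$
Let $g_j$ and $K_j$ be given by Lemma 4 for length $s_j$. Then $K_j$ is at least the right side of (4).

*Frame* $t$ consists of the steps $tT,\dots,(t+1)T-1$. In each frame, reserve disjoint intervals of $s_j$ steps for the coordinates $j\in J$.

*Encoding.* Fix $j$, and put
$$\Delta_t=2c_0(\rho^{tT}R+\nu),\qquad \zeta_t=x^j[tT]/\Delta_t,\qquad \mu_t=\lfloor\zeta_t-\tfrac12\rfloor.$$
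At step $tT$, a regular source $\ell$ computes $\lfloor\hat x_\ell^j[tT]/\Delta_t\rfloor$. By (1), this integer is $\mu_t$ or $\mu_t+1$. Both lie within $3/2$ of $\zeta_t$. The image of the integer under $g_j$ is the source's *$t$-th word*.

*Relaying.* Let $i$ be in layer $m\ge1$. In the interval for $j$ in frame $t+m-1$, its parents signal their $t$-th words to it, one bit per step. The decoded word is the $t$-th word of $i$. It is available at step $(t+m)T$, in time for all later layers. A link that is not carrying a word sends a packet at every step.

We claim that every regular node's $t$-th word is $g_j(\mu_t)$ or $g_j(\mu_t+1)$. Assume this for the regular parents of $i$. The two words agree in all positions but one, and by Lemma 1 node $i$ decodes the common positions correctly. Either value in the remaining position yields one of the two words. The claim follows by induction over the layers.

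Every word ends in $1$, so each run of idle steps on a link lies inside a single word. Under Rule I the run is shorter than $\bar k$ because $q=\bar k$. Under Rule II it is shorter than $\bar k$ because the groups rotate. Thus Assumption 3 holds.

*Decoding.* The $t$-th word of a regular follower gives the residue modulo $K_j$ of some $\hat\mu_t\in\{\mu_t,\mu_t+1\}$. We show by induction that the follower can recover $\hat\mu_t$ itself. It forms the predictions
$$p_0=0,\qquad p_t=\lambda_j^T\Delta_{t-1}\hat\mu_{t-1}/\Delta_t.$$
We have $\Delta_{t-1}\le\rho^{-T}\Delta_t$ and $\nu\le\Delta_t/2$. Hence, for $t\ge1$,
$$|p_t-\zeta_t|\le\frac{|\lambda_j|^T\left(\tfrac32\Delta_{t-1}+T\nu\right)}{\Delta_t}\le\frac{T+3}{2}\left(\frac{|\lambda_j|}{\rho}\right)^T.$$
The final bound also holds for $t=0$, since $|\zeta_0|\le1/2$. Adding $|\hat\mu_t-\zeta_t|\le3/2$ and using (4) gives $|p_t-\hat\mu_t|<K_j/2$. So $\hat\mu_t$ is the member of its residue class nearest to $p_t$.

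*Estimation.* At step $k\ge NT$, the follower takes its latest decoded sample $t$ and sets
$$\hat x_i^j[k]=\lambda_j^{k-tT}\Delta_t\hat\mu_t.$$
Since $k-tT<NT$, the error is at most $|\lambda_j|^{NT}(\tfrac32\Delta_t+NT\nu)$. Before step $NT$ the follower outputs $0$, with error at most $|\lambda_j|^{NT}(R+NT\nu)$. Both bounds imply (3) for a suitable $c$. ∎

**Remark 2.** For $\bar k=2$ and $(\alpha+1)f<r\le(2\alpha+1)f$, deterministic uniform resilient omniscience is achievable on all strongly $r$-robust networks if and only if
$$M(A)<\frac{1+\sqrt5}{2}.$$
The converse uses one hop, no noise and packets of unlimited size. The scheme attains the same limit over any number of hops, with bounded noise and empty packets.

### 4.4 Least Spoof-Resilient Topologies

The objective in [1] does not require uniformity. For that objective, the restriction on the plant disappears.

Let $\nu=0$, $\bar k\ge2$ and $e\ge0$. Call the even steps $k\ge n$ *slots*. At all other steps every regular node broadcasts a dummy packet, so Assumption 3 holds. A slot is *quiet* for a regular node $i$ if at least $f+1$ identities in $\mathcal N_i$ are silent. Since $r\ge f+b+1$, three facts follow.

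- **(Q1)** If a slot is quiet for $i$, some regular neighbor of $i$ sent nothing.
- **(Q2)** If $i$ has $r$ neighbors, each of which is a spoofer or sent nothing, the slot is quiet for $i$.
- **(Q3)** Among any $r$ neighbors of $i$, at least one is regular and not impersonated in a given slot.

**Lemma 5.** In a strongly $r$-robust network, a bit shared by the regular nodes of $\mathcal S_j$ can be conveyed to all regular nodes in $N$ slots.

*Proof.* A *hushed* node sends nothing in these slots, and all other regular nodes broadcast. A source is hushed throughout if the bit is $1$, and is never hushed otherwise. A follower becomes hushed after its first quiet slot. At the end, a node outputs $1$ if and only if it is hushed.

If the bit is $0$, then by (Q1) no regular node can be the first to become hushed. Suppose the bit is $1$ and the set $\mathcal C$ of unhushed regular nodes is nonempty. Some $i\in\mathcal C$ has $r$ neighbors outside $\mathcal C$, and each of them is a spoofer or hushed. By (Q2), $i$ becomes hushed. So $\mathcal C$ shrinks in every slot. ∎

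**Theorem 2.** Let Assumptions 1–3 hold, with $\nu=0$ and $\bar k\ge2$. Whatever the value of $M(A)$, resilient omniscience is achievable on all strongly $r$-robust networks if and only if
$$r\ge(\alpha+1)f+1.$$
The scheme is deterministic and uses only broadcasts. A node needs no knowledge of the graph beyond $N$ and its own neighbors. The estimates of the coordinates in $J$ are exact after finitely many steps.

*Proof.* Necessity is Proposition 1. For sufficiency, the coordinates in $J$ take turns, stage by stage. Fix $j\in J$, let $\xi=x^j[0]$, and enumerate the rationals as $a_1,a_2,\dots$.

Each follower keeps a finite list of real numbers, initially empty. Its *guess* is the least entry, or $0$ if the list is empty. A source's guess is $\xi$. Stage $m$ has three parts.

1. In one slot, all regular nodes broadcast their guesses. A follower whose list is empty fills it with all the numbers it reads.
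2. By Lemma 5, all regular nodes learn whether $\xi<a_m$.
3. Each follower deletes the entries that contradict any of the first $m$ answers.

The value $\xi$ is never deleted. Every other entry is eventually deleted, because a rational separates it from $\xi$. Thus a list that ever contains $\xi$ is never refilled, and it eventually equals $\{\xi\}$. A list that never contains $\xi$ is empty at the start of infinitely many stages.

Let $\mathcal C$ be the set of regular followers whose lists never contain $\xi$, and suppose it is nonempty. Some $i\in\mathcal C$ has $r$ neighbors outside $\mathcal C$. The regular ones among them eventually guess $\xi$ forever. By (Q3), the next refill at $i$ contains $\xi$, a contradiction.

Hence all regular guesses eventually equal $\xi$. Each node sets $\hat x_i^j[k]$ to $\lambda_j^k$ times its guess, and uses (1) for the stable coordinates. ∎

**Remark 3.** For $\bar k=1$, Proposition 1 and Theorem 1 show that the least robustness is $(2\alpha+1)f+1$. Allowing idle steps thus *lowers* the requirement, whereas the bound of [1, Theorem 3] grows with $\bar k$. For $\alpha=1$, Theorem 2 gives $2f+1$, which is the number of sources already necessary against ordinary Byzantine nodes [2].

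### 4.5 Randomized Update Rule

By Lemma 3, the scheme of Theorem 2 has unbounded worst-case transients on the star network when $M(A)>\Lambda^+$. Private coins prevent this with high probability.

We send a long word in the packets and authenticate a short random hash of it by silence. Such two-part schemes go back to identification codes [15]; see [16] for causal adversaries. Here the senders share no coins, so their hashes differ, while only their *joint* silence is reliable. Cover-free families [17] resolve this difficulty. We recall the standard existence proof.

**Lemma 6.** Let $U$ be a finite set and $L=\lfloor2N4^N\ln(|U|+1)\rfloor+1$. There are sets $B_u\subseteq\{1,\dots,L\}$, for $u\in U$, with the following property. For any disjoint $P,Q\subseteq U$ of sizes at most $N$, some index lies in every $B_u$ with $u\in P$ and in no $B_u$ with $u\in Q$.

*Proof.* Put each index in each set independently with probability $1/2$. A fixed pair $(P,Q)$ fails with probability at most $\exp(-L4^{-N})$. There are at most $(|U|+1)^{2N}$ pairs, so the total failure probability is below $1$. ∎

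**Theorem 3.** Let Assumptions 1–3 hold, with $\nu=0$, $\bar k\ge2$ and $r\ge(\alpha+1)f+1$. Whatever the value of $M(A)$, every strongly $r$-robust network admits a broadcast scheme with private coins, and constants $c$ and $\rho<1$, such that
$$\Pr\Big(\|\hat x_i[k]-x[k]\|\le c\rho^kR\ \text{ for all }k\ge k_0\text{ and all regular }i\Big)\ge1-c\exp(-\sqrt{k_0}/c)$$
for every $k_0$, every $\|x[0]\|\le R$ and every attack. The nodes need no more knowledge of the graph than in Theorem 2.

*Proof.* We use the slots of Section 4.4. Stage $m\ge1$ treats each $j\in J$ in turn. Its purpose is to deliver the word $\omega$ formed by the first $2^m$ binary digits of $(x^j[0]+2R)/(4R)$.

Regard any word $\omega'$ of this length as the coefficient list of a polynomial $h_{\omega'}$ over the field $\mathbb F$ with $4^m$ elements. Its *tags* are the pairs $(a,h_{\omega'}(a))\in U=\mathbb F^2$. Distinct words share fewer than $2^m$ tags. So a uniformly random tag of one word is a tag of a given other word with probability at most $2^{-m}$. Fix sets $B_u$ as in Lemma 6, so that $L=O(m)$.

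Initially the regular sources are *informed* and hold $\omega$. The following phase is repeated $N$ times.

1. In one slot, the informed nodes broadcast their words. Each uninformed regular node records the words it reads as its *candidates*.
2. After the candidates have been read, each informed node draws a uniformly random tag $u$ of its word. In the next $L$ slots it sends nothing in the slots of $B_u$, and broadcasts in the others. Uninformed regular nodes broadcast in all $L$ slots.
3. A candidate $\omega'$ *passes* at $i$ if there is a set $P$ of tags of $\omega'$, with $1\le|P|\le N$, such that every slot in $\bigcap_{u\in P}B_u$ was quiet for $i$. If some candidate passes, $i$ adopts one such candidate and becomes informed.

A *collision* occurs if an informed node draws a tag that is also a tag of some current candidate different from its own word. The candidates are fixed before the draw. A union bound over phases, informed nodes, receivers and candidates shows that a collision has probability at most $N^42^{-m}$. Assume that none occurs.

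*No wrong word passes.* Suppose all informed nodes hold $\omega$ at the start of a phase. Let $Q$ be the set of tags drawn by the informed neighbors of $i$. Any set $P$ of tags of a candidate $\omega'\ne\omega$ is disjoint from $Q$. If $1\le|P|\le N$, Lemma 6 gives a slot in $\bigcap_{u\in P}B_u$ in which every regular neighbor of $i$ sends. By (Q1) this slot is not quiet. So $\omega'$ does not pass.

*Progress.* If the set $\mathcal C$ of uninformed regular nodes is nonempty, some $i\in\mathcal C$ has $r$ neighbors that are spoofers or informed. By (Q3), $\omega$ is a candidate at $i$ and $Q\neq\emptyset$. By (Q2), every slot in $\bigcap_{u\in Q}B_u$ is quiet for $i$. So $\omega$ passes with $P=Q$. After $N$ phases, all regular nodes hold $\omega$.

Stage $m$ lasts $O(m)$ steps. Hence the last stage $m(k)$ completed by step $k$ satisfies $m(k)\ge\sqrt k/c_1-1$ for a constant $c_1$. A node estimates $x^j[0]$ from its word of that stage, using $0$ if it has none, and multiplies by $\lambda_j^k$. If that stage had no collision, the error is at most
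$$4R\,|\lambda_j|^k\,2^{-2^{m(k)}}\le c\rho_0^kR$$
for a suitable $c$. The probability of a collision in any stage $m\ge m(k_0)$ is at most $2|J|N^42^{-m(k_0)}$. Together with (1), this proves the theorem after enlarging $c$. ∎

By Proposition 1, randomization cannot lower the robustness below $(\alpha+1)f+1$. Its benefit is to remove the limit on $M(A)$.

### 4.6 Time-Varying Delays

**Corollary 1.** Suppose the adversary may delay each packet, genuine or forged, by up to $\bar\tau$ additional steps, and let $\bar k\ge2(\bar\tau+1)$. With the other assumptions unchanged, the schemes of Theorems 2 and 3 can be adapted to keep their guarantees whenever
$$r\ge\big(\alpha(2\bar\tau+1)+1\big)f+1.$$
In particular, $r\ge\alpha\bar kf+1$ suffices.

*Proof.* Simulate each step by a block of $\bar\tau+1$ steps. Regular nodes send only at the first step $k$ of a block. For each identity, a receiver keeps the last packet read at steps $k+1,\dots,k+\bar\tau+1$, and declares the identity silent if there is none.

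The genuine packets arriving in this window are exactly those sent at step $k$. The forged ones were sent during the steps $k-\bar\tau,\dots,k+\bar\tau$, so there are at most $\alpha(2\bar\tau+1)f$ of them. Thus (Q1)–(Q3) hold for blocks. Every regular node sends in at least every second block, which satisfies Assumption 3. Finally, $\alpha(2\bar\tau+1)+1\le\alpha\bar k$. ∎

## 5 Examples

**Scenario 1.** Take the parameters of the simulations in [1], but with unit delays: $f=\alpha=1$, $\bar k=2$, and eigenvalues $1.02$ and $1$. Theorems 3 and 4 of [1] both ask for $r=7$. Any scheme with state-independent timing needs $r\ge4$.

Since $M(A)=1.02<\varphi_2$, Theorem 1 gives uniform exponential convergence at $r=3$, and bounded error under bounded noise. No scheme works on the star network with $r=2$. If the unstable eigenvalue is changed to $1.62$, no deterministic scheme has bounded worst-case error on the star network with $r=3$. Theorems 2 and 3 still apply there.

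**Scenario 2.** Let $f=1$, $\alpha=4$ and $\bar k=5$. The conditions of [1] are $r\ge61$ and, with random updates, $r\ge16$. There are no exceptional values, and Theorem 1 gives the complete picture.

| $r$ | $\le5$ | $6,7$ | $8,9$ | $\ge10$ |
|---|---|---|---|---|
| Critical $M(A)$ | $1$ | $\varphi_5\approx1.966$ | $2$ | $\infty$ |

## 6 Conclusion

Observers that choose their transmission times, and whose packets cannot be deleted, do not need a majority of genuine packets. With unit delays, no noise and $\bar k\ge2$, the exact robustness requirement is $(\alpha+1)f+1$. At this robustness, deterministic uniform convergence on known graphs can be guaranteed exactly when $M(A)<\varphi_{\bar k}$. Private coins remove that restriction for uniform convergence in probability.

Three questions remain open: the critical instability in the exceptional range, its value under adversarial delays, and whether it can be attained without knowing the graph. We have not optimized the constants, which can be very large.
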